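# NP-hardness of Real-Valued $L_p$ Approximation ($1<p<\infty$) for a General Family of Overlapping Clustering Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider clustering models, viewed as closed families of real-valued dissimilarities, that are stable under deleting an object, duplicating an object, and nondecreasing changes of scale. Suppose that such a model is nontrivial and that some cograph is not a threshold graph of any of its members. The latter condition holds whenever the number of clusters (maximal cliques) is subexponential. We prove that approximating a dissimilarity by the model is strongly NP-hard for least squares, and for every $L_p$ norm with rational $p$, $1<p<\infty$. No integrality condition is imposed on the solution. The theorem covers pyramids, linear and circular seriation, weak hierarchies, and monotone images of Euclidean distances in a fixed dimension. The conclusion extends to the Bertrand and Janowitz $(k+2)$-point inequality and to the Jardine and Sibson $k$-ultrametrics, which need not allow duplication.

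**Keywords:** Complexity; Least squares; Overlapping clustering; Robinson dissimilarities; Weak hierarchies; Cographs.

## 1. Introduction

Many clustering methods replace an observed dissimilarity $d$ by a nearest member $\delta$ of a prescribed family, called the model. For hierarchies the model consists of the ultrametrics. The problem is then NP-hard for the $L_1$ norm (Křivánek and Morávek 1986) and the $L_2$ norm (Day 1987), and polynomial for the $L_\infty$ norm (Farach, Kannan, and Warnow 1995).

Barthélemy and Brucker (2001) asked whether the problem becomes easier when clusters may overlap. Two groups of results bear on this question.

*Particular models.* Barthélemy and Brucker proved NP-hardness, for finite $p$, for strongly Robinson dissimilarities, quasi-ultrametrics, and several related families. These theorems require $\delta$ to be integer-valued, and the proofs use this requirement to turn the problem into one of editing a graph. The least-squares problems of data analysis have real unknowns (see Hubert, Arabie, and Meulman 1998), and Section 3.1 shows that the difference matters. For the $L_\infty$ norm, Robinson approximation is NP-hard (Chepoi, Fichet, and Seston 2009).

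*General theorems on graphs.* Hardness is known for whole families of problems concerning vertex deletion (Lewis and Yannakakis 1980), edge deletion (Alon, Shapira, and Sudakov 2009; Gishboliner and Honest 2026), and edge editing (Alon and Stav 2009; Aravind, Sandeep, and Sivadasan 2017). These results do not transfer directly to least squares, because the best fit to two-valued data need not be two-valued.

This paper answers the question negatively, with real values and $1<p<\infty$, for all nontrivial models that satisfy three invariance axioms and miss a cograph. Unless P = NP, a nontrivial model satisfying the axioms can therefore be fitted by least squares in polynomial time only if it allows $2^{N/2}$ clusters on $N$ objects for every even $N$. To our knowledge, the real-valued statement is new even for pyramids and weak hierarchies.

Section 2 describes the models. Section 3 states and proves the main theorem. Section 4 treats two families that do not satisfy all the axioms, and lists some open questions.

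## 2. Clustering Models

### 2.1 Distance Models

A *dissimilarity* on a finite set $X$ is a symmetric function from $X\times X$ to the nonnegative reals that vanishes on the diagonal. It is *proper* if it vanishes nowhere else. We write
$$\|d-\delta\|_p^p=\sum_{\{x,y\}}|d(x,y)-\delta(x,y)|^p .$$

A *model* $\mathcal D$ assigns to each finite set a nonempty closed set of dissimilarities, independently of the names of the objects. A family that is not closed is replaced by its closure, which does not change the infimum of $\|d-\delta\|_p$. A model is *nontrivial* if it has a nonzero member. The axioms are:

**M₁** (deletion). Every restriction of a member of $\mathcal D$ is in $\mathcal D$.

**M₂** (change of scale). If $\delta\in\mathcal D$ and $\varphi$ is nondecreasing with $\varphi(0)=0$, then $\varphi\circ\delta\in\mathcal D$.

**M₃** (duplication). If $\delta\in\mathcal D$ and $x$ is an object, then adding an object $x'$ with $\delta(x',y)=\delta(x,y)$ for all old objects $y$ gives a member of $\mathcal D$.

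Axioms M₂ and M₃ are counterparts of classical requirements on clustering methods (Jardine and Sibson 1971; Fisher and Van Ness 1971).

For the closure of a family, it suffices to check M₂ on the family for strictly increasing $\varphi$. Indeed, on finitely many values any $\varphi$ agrees with a continuous nondecreasing function, which is a limit of continuous strictly increasing ones. Likewise, it suffices to check M₃ with $x'$ at an arbitrarily small positive distance from $x$.

### 2.2 Graph Models

We identify a graph with the dissimilarity equal to $0$ on its edges and $1$ on its nonedges. The *threshold graph* $\delta_\theta$, for $\theta\ge0$, has as edges the pairs with $\delta(x,y)\le\theta$. The *clusters* of $\delta$ are the maximal cliques of its threshold graphs.

Let $\Pi(\mathcal D)$ be the class of threshold graphs of members of $\mathcal D$. Taking the closure of a family adds no threshold graphs. Under M₁ the class is *hereditary*, that is, closed under induced subgraphs. Under M₂ it is contained in $\mathcal D$. Under M₃ it is *twin-closed*: for any vertex $a$, we may add a vertex whose neighborhood is the closed neighborhood $N[a]$.

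A *cograph* is a graph built from single vertices by disjoint unions and joins. We say that $\mathcal D$ *misses a cograph* if some cograph is not in $\Pi(\mathcal D)$. The complement of a perfect matching on $N$ vertices is a cograph with $2^{N/2}$ maximal cliques. Hence $\mathcal D$ misses a cograph as soon as, for one even $N$, all its members on $N$ objects have fewer than $2^{N/2}$ clusters.

Table 1. Families whose closures satisfy M₁–M₃ and miss a cograph

| Family | Missing cograph |
|---|---|
| Ultrametrics (hierarchies) | $K_{1,2}$ |
| Robinson dissimilarities; strongly Robinson dissimilarities (pyramids) | $C_4$ |
| Dissimilarities whose balls are arcs of a circular order | $K_{1,3}$ |
| Dissimilarities with chordal threshold graphs | $C_4$ |
| Quasi-ultrametrics (weak hierarchies) | $K_{2,2,2}$ |
| Dissimilarities whose clusters form a $k$-weak hierarchy | $K_{2,\dots,2}$ with $k+1$ parts |
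| Nondecreasing images of Euclidean distances in $\mathbb R^k$ | $K_{1,3^k+1}$ |

### 2.3 Sections

Let $\Pi$ be a hereditary class, $H\in\Pi$, and $T$ a set of vertices of $H$. The *section* defined by $(H,T)$ consists of the graphs $G$ such that the disjoint union of $H$ and $G$, with all edges between $T$ and $G$ added, is in $\Pi$.

Sections are hereditary, and they are twin-closed if $\Pi$ is. The class $\Pi$ is a section of itself, and a section of a section is a section. We write $tG$ for the disjoint union of $t$ copies of $G$.

**Lemma 1.** *Let $\Pi$ be a hereditary class that contains $2K_1$ and misses a cograph. Then $\Pi$ has a section $\Sigma$ of one of two kinds:*

(i) *$\Sigma$ contains $2K_1$ but not $3K_1$;*

(ii) *$\Sigma$ contains $4K_1$ but not $C_4$.*

*Proof:* Suppose that every section containing $2K_1$ contains both $4K_1$ and $C_4$. We show by induction that every cograph $G$ belongs to every such section $\Sigma$.

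This is clear for one vertex. Otherwise write $G=G_1\circ G_2$, where $\circ$ is disjoint union or join. The graph $2K_1\circ2K_1$ is $4K_1$ or $C_4$. So the section $\{F:F\circ2K_1\in\Sigma\}$ contains $2K_1$, and by induction it contains $G_1$. The section $\{F:G_1\circ F\in\Sigma\}$ therefore contains $2K_1$, and by induction it contains $G_2$. Thus $G\in\Sigma$. Taking $\Sigma=\Pi$ contradicts the hypothesis.

Hence some section $\Sigma$ contains $2K_1$ and misses $4K_1$ or $C_4$. If it contains $4K_1$, it is of kind (ii). Otherwise, either $\Sigma$ or its section $\{F:F\sqcup K_1\in\Sigma\}$ is of kind (i). □

## 3. The NP-hardness of Real-Valued Approximation

### 3.1 Preliminary Remark

Two difficulties appear when integrality is dropped.

First, forbidden configurations may disappear. The dissimilarity on four objects with one value equal to $2$ and five equal to $1$ is the basic obstruction of Barthélemy and Brucker (2001). As they observe, it is a limit of strongly Robinson dissimilarities (see also Diatta 1998). Its real-valued error is therefore zero.

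Second, optimal solutions use new values. For three objects at distances $1,1,2$, the best integer ultrametric has squared error $1$. The ultrametric $1,\frac32,\frac32$ has squared error $\frac12$.

Which compromises of this kind are available depends on the model. Our reduction makes their total effect negligible without determining them.

### 3.2 Problems and Main Result

Fix a rational $p>1$. A model $\mathcal D$ is *$L_p$-hard* if the following problem is NP-hard for every fixed $\varepsilon>0$.

NAME: $[\mathcal D]_{p,\varepsilon}$.
INSTANCE: A proper dissimilarity $d$ on $N$ objects, with at most four distinct positive values, all integers bounded by a fixed polynomial in $N$.
TASK: Estimate $\min_{\delta\in\mathcal D}\|d-\delta\|_p$ within a factor $1+N^{-\varepsilon}$.

In particular, exact fitting by an $L_p$-hard model is strongly NP-hard.

**Theorem 1.** *Every nontrivial model that satisfies M₁, M₂, and M₃ and misses a cograph is $L_p$-hard for every rational $p$ with $1<p<\infty$.*

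**Corollary 1.** *Real-valued least-squares approximation is strongly NP-hard for each family in Table 1, and for every nontrivial model satisfying M₁–M₃ whose members on $N$ objects have $2^{o(N)}$ clusters.*

Section 3.3 finds in each such model a finite configuration that makes a new object choose between two cliques. Section 3.4 uses this configuration to encode a maximum cut problem.

### 3.3 Switches

Let $\Pi$ be a hereditary class. A *frame* consists of a graph $A\in\Pi$ and a number $\sigma\in\{0,1\}$. The vertices of $A$, called *anchors*, are of three sorts:

- a *hard* anchor is marked as required or forbidden;
- a *soft* anchor $a$ has a positive integer weight $w_a$;
- a *neutral* anchor carries no condition.

A *profile* is a set $P$ of anchors that contains all required anchors and no forbidden anchor, and such that adding to $A$ a vertex with neighborhood $P$ gives a graph of $\Pi$.

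A profile $P$ *violates* a soft anchor $a$ if $\sigma=0$ and $a\notin P$, or if $\sigma=1$ and $a\in P$. Its *cost* is the total weight of the anchors it violates. Profiles of minimum cost are *optimal*.

One soft anchor $g$ is distinguished. *Side 1* consists of the optimal profiles that do not violate $g$, and *side 2* of the other optimal profiles.

Two profiles, possibly equal, are *separable* if adding two nonadjacent vertices with these neighborhoods gives a graph of $\Pi$. A side is *tight* if it contains no separable pair. We shall use the following observation:

$(*)$ If $C_4\notin\Pi$ and all profiles of a side contain the same two nonadjacent anchors, then that side is tight.

A *switch* is a frame with exactly one neutral anchor $z$ such that:

**S₁:** both sides are tight;

**S₂:** every profile of side 1 contains $z$;

**S₃:** there are separable profiles $P_1$ in side 1 and $P_2$ in side 2, with $z\notin P_2$.

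**Lemma 2.** *Let $\Pi$ be hereditary and twin-closed. If a frame without neutral anchors has tight sides and a separable pair of optimal profiles, then $\Pi$ has a switch.*

*Proof:* The two profiles lie on different sides; call them $P_1$ and $P_2$ accordingly. Add a neutral anchor $z$ with neighborhood $P_1$.

Every new profile restricts to an old one. The sets $N[z]$ and $P_2$ are new profiles, and duplicating $z$ shows that they are separable. So the minimum cost is unchanged, and S₁ and S₃ hold. A profile of side 1 avoiding $z$ would be separable from $P_1$ in the old frame. This gives S₂. □

For the next lemma, let $\sigma=0$, so that optimal profiles maximize the weight of the soft anchors they contain. Two nonadjacent soft anchors $g_1,g_2$ are *pivots* if each optimal profile contains exactly one of them. We then take $g=g_1$, so that side $i$ consists of the optimal profiles containing $g_i$.

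**Lemma 3.** *Let $\Pi$ be hereditary and twin-closed, with $C_4\notin\Pi$. Consider a frame with pivots $g_1,g_2$, in which side 2 contains $N[g_2]$ and side 1 contains $N[a]$ for some anchor $a$. By adding soft anchors and changing weights, we can obtain a frame in which:*

(i) *every optimal profile restricts to an old optimal profile;*

(ii) *side 2 is tight and contains $N[g_2]$, and side 1 is nonempty;*

(iii) *if $a=g_1$, then side 1 is tight or contains $N[g_1]$.*

*Proof:* If side 2 is tight, nothing need be changed. Otherwise add nonadjacent soft anchors $f,f'$ whose neighborhoods are profiles of side 2. Give them weights $1$ and $2$. Both are adjacent to $g_2$, and neither is adjacent to $g_1$.

Let $t_i$ be the largest weight of $P\cap\{f,f'\}$ over the new profiles $P$ that restrict into the old side $i$. Such profiles exist, by duplication of $a$ and of $g_2$, and $t_2=3$. Multiply all old weights by $7$, then add $3-t_1$ to the weight of $g_1$.

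Let $W$ be the old maximum weight. A profile whose restriction was not optimal now has weight at most $7(W-1)+6$. Among profiles restricting into either old side, the maximum is $7W+3$. This proves (i) and shows that side 1 is nonempty.

The profile $N[g_2]$ is optimal. All profiles of side 2 contain $f$ and $f'$, so $(*)$ completes the proof of (ii).

If $t_1=0$ and $a=g_1$, then $N[g_1]$ is optimal. If $t_1>0$, all profiles of side 1 have the same nonempty intersection with $\{f,f'\}$. They also contain $g_1$, so $(*)$ gives (iii). □

By (i), a side that was tight remains tight. Moreover, $N[g_2]$ is separable from every profile $P$ of side 1: add a vertex with neighborhood $P$, then duplicate $g_2$.

**Proposition 1.** *If a hereditary class has a twin-closed section $\Sigma$ of either kind in Lemma 1, then it has a switch.*

*Proof:* It suffices to find a switch for $\Sigma$. If $\Sigma$ is defined by $(H,T)$, we then add the vertices of $H$ as hard anchors, with those of $T$ required and the others forbidden.

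Suppose that $\Sigma$ is of kind (i). Take $\sigma=1$ and two nonadjacent soft anchors $c_1,c_2$ of weight $1$, with $g=c_2$. The empty set is not a profile, so the optimal profiles are $\{c_1\}$ and $\{c_2\}$. They are separable by duplication. Each side is tight because $3K_1\notin\Sigma$. Lemma 2 applies.

Suppose now that $\Sigma$ is of kind (ii). All frames below have $\sigma=0$. By duplication, $4K_2\in\Sigma$. Starting from $4K_2$, identify leaves so as to form a path with two edges, then three, then four, and finally $C_4$. Each step identifies two nonadjacent leaves with different neighbors.

Since $C_4\notin\Sigma$, there is a graph $F\in\Sigma$ with nonadjacent leaves $x_1,x_2$, attached to distinct vertices $c_1,c_2$, such that identifying $x_1$ and $x_2$ leads out of $\Sigma$. In every frame below, the vertices of $F$ other than $x_1,x_2,c_1,c_2$ are forbidden anchors. Consequently **no profile contains both $c_1$ and $c_2$**.

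A *bridge at $c_j$* is a new vertex, adjacent exactly to $x_1,x_2,c_j$, whose addition to $F$ gives a graph of $\Sigma$.

*Case 1: there is no bridge.* Take $A=F$. Give $c_1,c_2$ weight $2$ and $x_1,x_2$ weight $1$. The maximum weight of a profile is $3$. Thus $x_1,x_2$ are pivots, and both $N[x_1]$ and $N[x_2]$ are optimal.

Apply Lemma 3 with $a=x_1$. If side 1 is not yet tight, it contains $N[x_1]$, and we apply Lemma 3 again with the sides exchanged. Both sides are now tight, and there is a separable pair of optimal profiles. Lemma 2 applies.

In the remaining cases we may suppose that there is a bridge $b$ at $c_2$.

*Case 2: a further vertex $b'$, adjacent exactly to $x_1,x_2,c_1,b$, can be added within $\Sigma$.* Take the resulting graph without $x_1,x_2$ as $A$. Make $b,b'$ required, and give $c_1,c_2$ weight $1$.

The optimal profiles are $\{c_1,b,b'\}$ and $\{c_2,b,b'\}$. The vertices $x_1,x_2$ show that they are separable. Since $bc_1$ and $b'c_2$ are nonedges, both sides are tight by $(*)$. Lemma 2 applies.

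*Case 3: no such $b'$ exists.* Take $F$ together with $b$ as $A$. Make $b$ required and $z=x_1$ neutral. Give $c_1$ weight $2$, and give $c_2,x_2$ weight $1$.

A profile containing $c_1$ must contain $z$, since otherwise the new vertex would form a $C_4$ with $c_1,z,b$. It cannot contain $x_2$, since the new vertex would then serve as $b'$. The maximum weight is therefore $2$, and $c_1,x_2$ are pivots. Side 1 is tight by $(*)$ and contains $N[z]$. Side 2 contains $N[x_2]$.

Apply Lemma 3 with $a=z$. The resulting frame satisfies S₁ and S₂. It satisfies S₃ with $P_2=N[x_2]$. □

### 3.4 The Reduction

Fix a switch for $\Pi(\mathcal D)$. Its *witness graph* is obtained from $A$ by adding two nonadjacent vertices with the neighborhoods $P_1,P_2$ of S₃.

A *raised configuration* is a dissimilarity on $A\cup\{x,y\}$ with value $2$ on $\{x,y\}$, whose other values are the zeros and ones specified by $A$ and by optimal profiles for $x$ and $y$. If it belongs to $\mathcal D$, the two profiles are separable, and hence lie on different sides.

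A *weighted instance* is a dissimilarity $d$ together with positive integer masses $m_x$. Its error is
$$\Phi(\delta)=\sum_{\{x,y\}}m_xm_y\,|d(x,y)-\delta(x,y)|^p .$$

We reduce from the following NP-complete problem (Garey, Johnson, and Stockmeyer 1976).

NAME: *MAX CUT*.
INSTANCE: A graph $(V,E)$ and an integer $\kappa$ with $1\le\kappa\le|E|$.
QUESTION: Does some bipartition of $V$ cut at least $\kappa$ edges?

The next statement involves two models, for use in Section 4.

**Proposition 2.** *Let $\mathcal E\subseteq\mathcal D$ be models, where $\mathcal D$ satisfies M₁ and M₂, and $\mathcal E$ satisfies M₁–M₃. Suppose that $\Pi(\mathcal D)$ has a switch whose witness graph is in $\mathcal E$, and that either*

(a) *$\mathcal D$ contains no raised configuration, or*

(b) *$\mathcal E$ contains a raised configuration.*

*From an instance of MAX CUT, we can compute in polynomial time an integer $q$ and a weighted instance with at most four values, all these numbers being polynomially bounded integers, such that:*

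- *if the answer is yes, some $\delta\in\mathcal E$ has $\Phi(\delta)\le q$;*
- *if the answer is no, every $\delta\in\mathcal D$ has $\Phi(\delta)\ge q+1$.*

*Proof:* By adding isolated vertices, we may suppose that $n=|V|$ is large and even, and that some maximum cut has two parts of equal size.

**Construction.** Set
$$\gamma=\frac1{3p^2},\qquad L=n^{2r},\qquad \mu=\lceil L^{p+\gamma}\rceil,\qquad \nu=\lceil L^{(p-1)(1+2\gamma)}\rceil,$$
where $r$ is a sufficiently large integer depending on $p$. Asymptotic notation refers to $n\to\infty$, with constants depending on $p$ and the switch.

Put $p'=p/(p-1)$. Since $(2p+1)\gamma\le1/(p-1)$ and $2(p-1)\gamma\le1/6$, we have
$$\mu\,\nu^{-1/(p-1)}=O(L^{p-1-\gamma}),\qquad \nu^{p'}\mu^{-1/(p-1)}=O(L^{p-1-\gamma}),\qquad \nu=O(L^{p-5/6}).\tag{1}$$

The objects are the anchors and the vertices of $V$. On $A$, the dissimilarity $d$ is the graph $A$ itself. Each $x\in V$ has mass $1$. Table 2 gives the masses of the anchors and their dissimilarities to $V$.

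Table 2. Anchors in the weighted instance

| Anchor $a$ | Mass | $d(x,a)$ for $x\in V$ |
|---|---|---|
| required | $\mu^2$ | $0$ |
| forbidden | $\mu^2$ | $1$ |
| soft, other than $g$ | $\mu w_a$ | $\sigma$ |
| $g$ | $\mu w_g+\nu$ | $\sigma$ |
| $z$ | $\nu$ | $1$ |

On $V$, in case (a), set $d=L$ on edges and $d=1$ on nonedges. In case (b), set $d=L+\sqrt L$ on edges and $d=L$ on nonedges.

Let $c^*$ be the cost of an optimal profile, and put $B=n(\mu c^*+\nu)$. Define
$$\begin{aligned}
\text{(a)}\quad&\Delta=L^p-(L-1)^p, &Q&=B+|E|(L-1)^p+(|E|-\kappa)\Delta;\\
\text{(b)}\quad&\Delta=(L+\sqrt L)^p-L^p, &Q&=B+2\tbinom{n/2}{2}L^p+(|E|-\kappa)\Delta.
\end{aligned}$$
We have $\Delta\ge L^{p-1}$ in case (a), and $\Delta\ge L^{p-1/2}$ in case (b).

We shall obtain the upper bound $Q+o(\Delta)$ for a yes-instance and the lower bound $Q+\Delta-o(\Delta)$ for a no-instance. Any integer $q$ within distance $1$ of $Q+\Delta/2$ then has the required properties.

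**Upper bound.** Take a balanced bipartition $V_1,V_2$ cutting at least $\kappa$ edges.

In case (a), duplicate the two new vertices of the witness graph to form $V_1$ and $V_2$. Each vertex of $V$ contributes $\mu c^*+\nu$ on its pairs with anchors. The term $\nu$ comes from $z$ on side 1 and from $g$ on side 2. An uncut edge contributes $L^p$, a cut edge $(L-1)^p$, and a nonedge at most $1$. Hence $\Phi\le Q+n^2=Q+o(\Delta)$.

In case (b), start from a raised configuration in $\mathcal E$, change its value $2$ to $L$ by M₂, and duplicate as before. Pairs meeting $A$ contribute at most $B+n\nu$. Each pair within a part contributes $L^p$, plus $\Delta$ if it is an edge. Each pair between the parts contributes at most $L^{p/2}$. By (1), and because $p>1$,
$$\Phi\le Q+n\nu+n^2L^{p/2}=Q+o(\Delta).$$

**Lower bound on the pairs meeting $A$.** Let $\delta\in\mathcal D$, and let $\Phi_A(\delta)$ be the contribution of these pairs. We decompose it over thresholds, as is customary for $L_1$ ultrametric fitting (see Ailon and Charikar 2011).

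Put $\hat\delta=\min(\delta,1)$. Let $\omega$ be the maximum of $\delta-\hat\delta$ over pairs meeting $A$. On these pairs $d$ is $0$ or $1$, and the product of the masses is at least $\nu$. Hence
$$\Phi_A(\delta)\ge\Phi_A(\hat\delta)+\nu\omega^p.$$

Let $\xi$ be the maximum of $|d-\hat\delta|$ over pairs within $A$ and pairs joining $V$ to a hard anchor. These pairs contribute at least $\mu\nu\xi^p$.

For $\theta$ in the possibly empty interval $J=(\xi,1-\xi)$, the graph $\delta_\theta$ induces $A$ on the anchors. By M₁, the neighborhood in $A$ of each $x\in V$ is a profile. Call $\theta\in J$ *good for $x$* if this profile is optimal. Let $\tau_x$ be the measure of the set of $\theta\in J$ that are not good for $x$.

For every soft anchor $a$,
$$|\sigma-\hat\delta(x,a)|^p=\int_0^1p|\theta-\sigma|^{p-1}\,\mathbf 1[\delta_\theta(x,a)\ne\sigma]\,d\theta .$$
The function $p|\theta-\sigma|^{p-1}$ has integral $1$ and is at most $p$. Its integral over a set of measure $\tau$ is at least $\tau^p$. A nonoptimal profile costs at least $c^*+1$. Therefore
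$$\sum_{a\text{ soft}}w_a|\sigma-\hat\delta(x,a)|^p\ge c^*(1-2p\xi)+\tau_x^p.\tag{2}$$

The neighborhoods of $x$ increase with $\theta$. Two nested optimal profiles contain the same soft anchors, because the weights are positive. Thus all thresholds good for $x$ give the same side, which we call the *side of $x$*.

On side 1, S₂ gives $\delta_\theta(x,z)=0$ at every good threshold. On side 2, we have $\delta_\theta(x,g)\ne\sigma$ at every good threshold. So one of $|1-\hat\delta(x,z)|$ and $|\sigma-\hat\delta(x,g)|$ is at least the measure of the good thresholds. It follows that
$$|1-\hat\delta(x,z)|^p+|\sigma-\hat\delta(x,g)|^p\ge1-p(2\xi+\tau_x).\tag{3}$$
This also holds if no threshold is good, since the right side is then negative.

Multiply (2) by $\mu$ and (3) by $\nu$, and sum over $V$. Since $\nu\le\mu$, we obtain
$$\Phi_A(\delta)\ge B+\nu\omega^p+\mu\nu\xi^p-O(n\mu\xi)+\sum_{x\in V}(\mu\tau_x^p-p\nu\tau_x).$$
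For $\alpha,\beta>0$ and $t\ge0$,
$$\beta t^p-\alpha t\ge-\alpha^{p'}\beta^{-1/(p-1)},\tag{4}$$
because the left side is negative only when $t<(\alpha/\beta)^{1/(p-1)}$. Apply (4) to $\xi$ and to each $\tau_x$, using half of the corresponding positive term. By (1), the total loss is $O(n^{p'}L^{p-1-\gamma})$. Hence
$$\Phi_A(\delta)\ge B+\nu\omega^p+\tfrac12\mu\nu\xi^p+\tfrac12\mu\sum_{x\in V}\tau_x^p-o(L^{p-1}).\tag{5}$$

**Lower bound on the pairs within $V$.** Suppose that the answer is no. We may assume $\Phi(\delta)\le Q+\Delta=B+O(n^2L^p)$. By (5), $\xi$ and all the $\tau_x$ are
$$O(n^{2/p}L^{-\gamma/p})=o(n^{-2}).$$
In particular, every vertex of $V$ has a side, and any two vertices have a common good threshold.

Let $x,y$ be on the same side. By S₁ they are adjacent at every common good threshold. Thus $\delta(x,y)\le\xi+\tau_x+\tau_y$. By convexity,
$$|d(x,y)-\delta(x,y)|^p\ge d(x,y)^p-o(n^{-2}L^{p-1}).\tag{6}$$
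At least $|E|-\kappa+1$ edges, and at least $2\binom{n/2}{2}$ pairs, have both ends on the same side. In case (b), (5) and (6) already give $\Phi(\delta)\ge Q+\Delta-o(\Delta)$.

In case (a), we claim that $\delta(x,y)\le1+\omega$ for all $x,y\in V$. Otherwise choose a common good threshold $\theta$ and restrict $\delta$ to $A\cup\{x,y\}$. Send $[0,\theta]$ to $0$, the interval $(\theta,1+\omega]$ to $1$, and larger values to $2$. By M₁ and M₂, this gives a raised configuration in $\mathcal D$, a contradiction.

By convexity, each edge between the sides therefore contributes at least $(L-1)^p-pL^{p-1}\omega$. With (5) and (6), this yields
$$\Phi(\delta)\ge Q+\Delta+\nu\omega^p-pn^2L^{p-1}\omega-o(L^{p-1}).$$
By (4), the two terms in $\omega$ sum to at least $-O(n^{2p'}L^{p-1-2\gamma})$. Hence $\Phi(\delta)\ge Q+\Delta-o(\Delta)$. □

The masses are removed by a blow-up. This also amplifies the gap relative to the number of objects, as in Alon, Shapira, and Sudakov (2009).

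**Lemma 4.** *Under the hypotheses of Proposition 2, every model between $\mathcal E$ and $\mathcal D$ is $L_p$-hard.*

*Proof:* Replace each object $x$ by $Mm_x$ copies at mutual dissimilarity $0$. There are now $N=M\sum_xm_x$ objects. For a yes-instance, M₃ gives a member of $\mathcal E$ with $\|d-\delta\|_p^p\le M^2q$.

Conversely, let $\delta\in\mathcal D$ be defined on the enlarged set. Choose one copy of each object independently and uniformly. The restriction of $\delta$ to this transversal is in $\mathcal D$, and its expected weighted error is at most $\|d-\delta\|_p^p/M^2$. For a no-instance, therefore, $\|d-\delta\|_p^p\ge M^2(q+1)$.

Replace the off-diagonal zeros of $d$ by $1/R$. This changes the optimal norm by at most $N^{2/p}/R$. An integer $R$ polynomial in $n$ and independent of $M$ makes this less than a quarter of the gap between the two norms. Multiplying all values by $R$ gives a proper integer dissimilarity with at most four positive values. By M₂, both bounds are multiplied by $R$.

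The two bounds differ by a factor at least $1+n^{-C}$, with $C$ independent of $M$. Taking $M$ to be a sufficiently large power of $n$ makes this factor exceed $(1+N^{-\varepsilon})^2$. □

*Proof of Theorem 1:* The class $\Pi(\mathcal D)$ is hereditary, twin-closed, and contains $2K_1$. Lemma 1 and Proposition 1 provide a switch, whose witness graph is in $\mathcal D$ by M₂. With $\mathcal E=\mathcal D$, one of (a) and (b) holds. The switch and the choice of case depend only on the model, so they are constants of the reduction. Lemma 4 applies. □

## 4. Related Problems

Two families studied by Barthélemy and Brucker (2001) need not satisfy M₃. For them we prove hardness of every model in an interval, without assuming any axiom for that model.

### 4.1 The $(k+2)$-point Inequality

Let $k\ge2$. A dissimilarity, proper or not, satisfies the *$(k+2)$-point inequality* (Bertrand and Janowitz 1999) if, for every set $T$ of $k$ objects and all objects $s,s'$,
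$$\max_{t\in T}\delta(s,t)\le\operatorname{diam}(T)\quad\Longrightarrow\quad\delta(s,s')\le\operatorname{diam}(T\cup\{s'\}).$$
The proper dissimilarities satisfying it for $k=2$ are the quasi-ultrametrics. They satisfy it for every $k\ge2$, as is seen by choosing a pair that realizes the diameter of $T$.

**Theorem 2.** *Let $k\ge2$, and let $p>1$ be rational. Let $\mathcal E$ be the closure of the quasi-ultrametrics, and $\mathcal D$ the closure of the dissimilarities satisfying the $(k+2)$-point inequality. Every model between $\mathcal E$ and $\mathcal D$ is $L_p$-hard.*

*Proof:* The model $\mathcal D$ satisfies M₁ and M₂. Let $H$ consist of two nonadjacent vertices $u,v$ and $k-2$ universal vertices. (Barthélemy and Brucker also use a universal vertex to change $k$.) Let $\Sigma_{\mathcal E}\subseteq\Sigma_{\mathcal D}$ be the sections of the two threshold classes defined by joining to all of $H$.

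We show that both sections equal the class $\mathcal T$ of graphs with no induced path or cycle on four vertices.

Suppose that a graph of $\Sigma_{\mathcal D}$ contains such a path or cycle. It then has an edge $ab$, a vertex $a'\ne b$ adjacent to $a$ but not to $b$, and a vertex $b'\ne a$ adjacent to $b$ but not to $a$. Realize its join with $H$ as $\delta_\theta$, where $\delta$ satisfies the inequality.

The vertices $u,a,b$ and the $k-2$ universal vertices form a clique $K$ of size $k+1$. A pair realizing $\operatorname{diam}(K)$ avoids some $s\in\{u,a,b\}$. Put $T=K\setminus\{s\}$. Let $s'$ be $v$, $b'$, or $a'$ according as $s$ is $u$, $a$, or $b$. Then $T\cup\{s'\}$ is a clique, so the inequality gives $\delta(s,s')\le\theta$. But $ss'$ is a nonedge. Hence $\Sigma_{\mathcal D}\subseteq\mathcal T$.

Conversely, let $G\in\mathcal T$. Together with the $k-2$ universal vertices, $G$ is the comparability graph of a rooted forest (Wolk 1965). Let $X$ be the vertex set of the join of $G$ and $H$. Consider the system consisting of $X$, the singletons, and the sets $Y$, $Y\cup\{u\}$, $Y\cup\{v\}$, where $Y$ consists of a vertex of the forest and all its ancestors.

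This system is closed under nonempty intersections. Suppose that three objects had each of their pairs contained in a member avoiding the third. They would form a clique, so one would be an ancestor of another. Every nonsingleton member containing the descendant contains the ancestor, which is a contradiction. The system is thus a quasi-hierarchy.

Index $X$ by $1$ and every other member $C$ by $\eta(|C|-1)$, for small $\eta>0$. By Diatta and Fichet (1994), the least index of a member containing two objects defines a quasi-ultrametric. Its threshold graph at $1/2$ is the join of $G$ and $H$. Hence $\mathcal T\subseteq\Sigma_{\mathcal E}$.

The class $\mathcal T$ is twin-closed and of kind (ii). Proposition 1 gives a switch for $\Pi(\mathcal D)$ in which the vertices of $H$ are required anchors. Since the two sections coincide, its witness graph is in $\mathcal E$.

Finally, any dissimilarity close enough to a raised configuration violates the inequality with $T=H$, $s=x$, and $s'=y$. Indeed, $x$ is near every vertex of $H$, the diameters of $H$ and $H\cup\{y\}$ are near $1$, and $\delta(x,y)$ is near $2$. So case (a) holds, and Lemma 4 applies. □

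### 4.2 The Jardine and Sibson $k$-ultrametrics

A dissimilarity is a *$k$-ultrametric* if, among any $k+2$ objects, the two largest values are equal (Jardine and Sibson 1971). These dissimilarities form a model satisfying M₁ and M₂.

**Theorem 3.** *Let $k\ge1$, and let $p>1$ be rational. Every model between the ultrametrics and the $k$-ultrametrics is $L_p$-hard.*

*Proof:* A *defect* in a graph is a clique of size $k+1$ together with an outside vertex adjacent to some but not all of its members. In a graph without defects, every clique of size $k+1$ lies in a complete connected component. Let $\mathcal D$ consist of the dissimilarities with no defect at any threshold. This model satisfies M₁ and M₂ and contains the model $\mathcal E$ of ultrametrics.

Take $\sigma=0$ and two disjoint cliques $K',K''$ with no edges between them, each consisting of $k+1$ soft anchors of weight $1$. Choose $g\in K'$, and add a neutral anchor $z$ with neighborhood $K'$. The optimal profiles are $K'\cup\{z\}$ and $K''$. This is a switch for $\Pi(\mathcal D)$, and its witness graph is ultrametric. A raised configuration has a defect at threshold $1$. Thus Proposition 2 applies.

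Form the blow-up of Lemma 4. A yes-instance has an ultrametric of error at most $M^2q$. Suppose that a $k$-ultrametric $\delta$ has $\|d-\delta\|_p^p\le M^2(q+\frac12)$. We show that the answer is yes.

Truncate $\delta$ at $2L$ and round it down to a sufficiently fine grid. The result is a $k$-ultrametric of error at most $M^2(q+\frac34)$. Its number of values is bounded by a polynomial in $n$ independent of $M$.

In each threshold graph of a $k$-ultrametric, the common neighbors of a $k$-clique are pairwise adjacent. So a $k$-clique lies in a unique maximal clique $C$, and a vertex outside $C$ has at most $k-1$ neighbors in $C$. A defect is determined by its outside vertex, one neighbor of that vertex in the clique, and the other $k$ vertices of the clique. Once the outside vertex and these $k$ vertices are chosen, at most $k-1$ choices remain for the neighbor. Each threshold graph therefore has $O(N^{k+1})$ defects.

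A random transversal contains a given defect with probability at most $M^{-(k+2)}$. It consequently belongs to $\mathcal D$ with probability at least $1-n^{O(1)}/M$. Its expected weighted error is at most $q+\frac34$. For $M$ a large enough power of $n$, some transversal in $\mathcal D$ has weighted error below $q+1$. By Proposition 2, the answer is yes.

The last two paragraphs of the proof of Lemma 4 now apply, with $q+\frac12$ in place of $q+1$. □

### 4.3 Some Open Questions

The cograph hypothesis cannot simply be deleted from Theorem 1, since the model of all dissimilarities satisfies M₁–M₃. We do not know whether it can be weakened to the absence of an arbitrary graph from $\Pi(\mathcal D)$. Nor do we know whether M₃ can be dropped for all models containing the ultrametrics.

The reduction uses $p>1$, through (4) and the growth of $L^{p-1}$, and gives no result for $p=1$. Unless P = NP, Theorem 1 fails for $p=\infty$, because ultrametrics are then tractable.

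Finally, the theorem excludes fully polynomial approximation schemes, unless P = NP. It leaves open which of these models admit a constant-factor approximation, as ultrametrics do for the $L_1$ norm (Cohen-Addad, Das, Kipouridis, Parotsidis, and Thorup 2021).
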